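# An Elementary Proof of the Optimal Weight Theorem for the Weighted Moving Average $T^2$ Control Chart with Nonsingular Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimally weighted moving average $T^2$ control chart (OWMA-TCC) of Zhao et al. detects intermittent faults in autocorrelated data by averaging a window of samples with an optimal weight vector (OWV). Its main result says that the OWV satisfies a system of nonlinear equations and a family of bordered Hessian inequalities, and that the equations are solvable. The original proof uses Lagrange multipliers, the bordered Hessian test, cofactor estimates and Brouwer's fixed-point theorem. This paper proves the result with one completion of the square and the extreme value theorem. The only hypothesis is that the covariance matrix of the weighted average is nonsingular for every nonzero weight, which is weaker than the hypothesis of the original existence theorem. The conclusion is stronger, since the solution obtained is a global maximizer. Moreover, when the true covariances of a weakly stationary process satisfy the same hypothesis, the symmetry of the corresponding OWV follows in a few lines.

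**Keywords:** Weighted moving average, optimal weight, intermittent faults, completion of the square

## 1. Introduction

Fault detection in multivariate statistical process monitoring commonly relies on Hotelling's $T^2$ control chart. An intermittent fault (IF) is a difficult target for this chart, because it is often too small to be seen in one sample and too brief to allow a long average. The few samples available should therefore be weighted well. This is the purpose of the OWMA-TCC introduced by Zhao, He, Zhang, Ji, Zhou and Pecht [1].

Several weighting schemes have been studied. In [2], equally weighted charts with multiple window lengths were applied to IFs. In [3], the weights of a scalar monitoring index were chosen to minimize its variance. That problem is a convex quadratic program, and it coincides with the classical best linear unbiased estimation of the mean of a stationary sequence [4]. In [1], the multivariate problem was treated, whose objective is in general not concave. Its main result has two parts: the OWV satisfies first- and second-order conditions [1, Theorem 2], and the first-order equations have a solution [1, Theorem 3]. We know of no other proof of this result.

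Related objectives occur in signal processing. In [5], functions of the form $\xi^TB(x)^{-1}\xi$ were handled by completing a square. This device, called the quadratic transform there, leads to a monotone alternating algorithm. In [6], alternating minimization was used to design filters with a Kronecker product structure. Our Lemma 1 is the completion of the square used in [5, Theorem 2], with the remainder kept.

The proof in [1] can be shortened in two ways. On the one hand, its optimality conditions rest on two quoted theorems of constrained optimization and on the second derivatives of a matrix inverse. On the other hand, and more substantially, its existence proof constructs a fixed-point map. It shows by a matrix factorization that the map is well defined, bounds it through cofactors, builds an invariant convex set, and applies Brouwer's theorem. A fixed point, however, need not be an optimal weight (see Section 4). It was already noted in [1, Remark 4] that the objective vanishes at infinity, but this was used only to discard infinite weights. We show that this observation makes the whole construction unnecessary.

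This paper assumes throughout that the weighted covariance matrix is nonsingular for every nonzero weight. Its contributions are the following. 1) Both optimality conditions are read off from one identity, without multipliers or the bordered Hessian test. 2) A globally optimal weight is shown to exist, so the equations are solvable. These two items reprove the main result of [1] in full. 3) The fixed-point map is identified in closed form, which sharpens its known bound and shows that its iteration is monotone. 4) For true stationary covariances, the symmetry of the OWV is obtained without determinants. The three uniqueness results of [1] follow as well.

Section 2 gives the identity and recalls the chart. Sections 3.1 and 3.2 contain the complete proof of the main result, and Sections 3.3–3.5 give its complements. Two examples appear in Section 4, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm. For a matrix $A$, $A^T$ is its transpose and $|A|$ its determinant, and $A\succ0$ means that $A$ is symmetric positive definite. The vectors $e_1,\dots,e_W$ form the standard basis of $\mathbb R^W$, $1_k$ is the all-ones vector in $\mathbb R^k$, and $\otimes$ is the Kronecker product. We write $a,S,\xi,\gamma,\mathcal T,H$ for the symbols $\vec a_W,\tilde S_W,\xi_q,\hat\gamma^W,\hat{\mathcal T},\hat H$ of [1], whose results are numbered as in the arXiv version.

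## 2. Methodology

### 2.1. Preliminaries

The following standard identity describes how a quadratic form in an inverse matrix changes with the matrix.

**Lemma 1.** *Let $A,B\succ0$ be $p\times p$ matrices, $\xi\in\mathbb R^p$ and $v=A^{-1}\xi$. Then*
$$
\xi^TB^{-1}\xi-\xi^TA^{-1}\xi=-v^T(B-A)v+\|B^{-1/2}(B-A)v\|^2. \tag{1}
$$

**Proof.** Since $(B-A)v=Bv-\xi$, the last term equals $v^TBv-2\xi^Tv+\xi^TB^{-1}\xi$. Now use $\xi^Tv=v^TAv=\xi^TA^{-1}\xi$. $\square$

### 2.2. Weighted moving average $T^2$ control chart

The training data consist of $N\ge2$ windows $(X_i^1,\dots,X_i^W)$, $i=1,\dots,N$, each containing $W$ consecutive observations in $\mathbb R^p$. Put
$$
\bar X^j=\frac1N\sum_{i=1}^NX_i^j,\qquad
\hat R_{lj}=\frac1{N-1}\sum_{i=1}^N(X_i^l-\bar X^l)(X_i^j-\bar X^j)^T,
$$
so that $\hat R_{lj}^T=\hat R_{jl}$. For a weight $a\in\mathbb R^W$, the averages $\sum_ja_jX_i^j$ have the sample covariance matrix
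$$
S(a)=\sum_{l,j=1}^Wa_la_j\hat R_{lj}. \tag{2}
$$
The chart uses a weight in the hyperplane $\mathcal A=\{a:1_W^Ta=1\}$. It raises an alarm when $y^TS(a)^{-1}y$ exceeds a limit $\delta^2$, where $y$ is the weighted average of the current window minus $\sum_ja_j\bar X^j$.

**Assumption 1.** $S(a)$ is nonsingular, and hence positive definite, for every $a\neq0$.

Let $m$ and $M$ be the minimum and maximum of $u^TS(a)u$ over unit vectors $u\in\mathbb R^p$ and $a\in\mathbb R^W$. By compactness, Assumption 1 is equivalent to $m>0$. By scaling, for all $a$ and $u$,
$$
m\|a\|^2\|u\|^2\le u^TS(a)u\le M\|a\|^2\|u\|^2. \tag{3}
$$

**Remark 1.** Assumption 1 is the standing hypothesis under which the chart is defined in [1, Section 2.2]. The existence theorem of [1] assumes more, namely that the $pW\times pW$ sample covariance matrix $\hat\Gamma=[\hat R_{lj}]$ is nonsingular. This implies Assumption 1, because $u^TS(a)u=(a\otimes u)^T\hat\Gamma(a\otimes u)$ gives $\lambda_{\min}(\hat\Gamma)\le m\le M\le\lambda_{\max}(\hat\Gamma)$.

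## 3. Determination of the weight

### 3.1. Problem formulation and main results

Consider an IF with unit direction $\xi$ and magnitude $f$. When the window is no longer than the fault and the adjacent fault-free periods, the detectability criterion of [1] is $\|S(a)^{-1/2}\xi f\|>2\delta$. This criterion motivates the following problem, but it is not used in the proofs, and $W$ is arbitrary.

**Problem 1.** Maximize $\beta(a)=\frac12\xi^TS(a)^{-1}\xi$ over $a\in\mathcal A$. A global maximizer is called an OWV.

For $a\neq0$, define the following quantities, whose argument $a$ is omitted when it is clear:
$$
\begin{aligned}
v&=S(a)^{-1}\xi, & \gamma_{l,j}&=v^T\hat R_{lj}v,\\
h_l&=S(a)^{-1/2}\sum_{j=1}^Wa_j(\hat R_{lj}+\hat R_{lj}^T)v,\qquad & H_{l,j}&=h_l^Th_j-\gamma_{l,j}.
\end{aligned}
$$
With $H_k$ the leading $k\times k$ block of $H$, set
$$
\mathcal T_{l,j}=\begin{cases}\gamma_{l,j}-\gamma_{l+1,j},&l<W,\\ 1,&l=W,\end{cases}
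\qquad b=e_W,\qquad
\overline{\mathcal H}_k=\begin{bmatrix}0&1_k^T\\ 1_k&H_k\end{bmatrix}.
$$
These are the quantities appearing in [1, Theorem 2]. The matrix $\gamma$ is symmetric, and (2) gives
$$
c^T\gamma c=v^TS(c)v,\qquad c\in\mathbb R^W. \tag{4}
$$

**Theorem 1.** *Under Assumption 1, every local maximizer $a$ of $\beta$ on $\mathcal A$, and in particular every OWV, satisfies*
$$
\mathcal T(a)\,a=b \tag{5}
$$
*and*
$$
(-1)^k\,|\overline{\mathcal H}_k(a)|\ge0,\qquad k=2,\dots,W. \tag{6}
$$

**Proof.** Let $1_W^Td=0$, so that $a+td\in\mathcal A$ for all real $t$. Put $A=S(a)$ and $B=S(a+td)$. By (4) and (2),
$$
\begin{aligned}
v^T(B-A)v&=2t\,d^T\gamma a+t^2d^T\gamma d,\\
(B-A)v&=tA^{1/2}\sum_ld_lh_l+t^2S(d)v.
\end{aligned}
$$
Since $B^{-1}=A^{-1}+O(t)$ as $t\to0$, Lemma 1 gives
$$
2\beta(a+td)-2\beta(a)=-2t\,d^T\gamma a+t^2\,d^THd+O(|t|^3). \tag{7}
$$
The left side is nonpositive for small $t$ of either sign. Hence
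$$
d^T\gamma a=0\quad\text{and}\quad d^THd\le0\qquad\text{whenever }1_W^Td=0. \tag{8}
$$
Taking $d=e_l-e_{l+1}$ gives row $l<W$ of (5). Row $W$ is the constraint $a\in\mathcal A$.

For (6), let $Z=[e_2-e_1,\dots,e_k-e_1]$. Its columns have zero sum, so $-Z^THZ$ is positive semidefinite by (8). In $\overline{\mathcal H}_k$, subtract the second row from all later rows, and then the second column from all later columns. This yields
$$
|\overline{\mathcal H}_k|=\begin{vmatrix}0&1&0\\ 1&*&*\\ 0&*&Z^THZ\end{vmatrix}=-|Z^THZ|.
$$
As $Z^THZ$ has order $k-1$, we obtain $(-1)^k|\overline{\mathcal H}_k|=|-Z^THZ|\ge0$. $\square$

### 3.2. Existence of the solution

By Theorem 1, it is enough to show that $\beta$ attains its maximum.

**Theorem 2.** *Under Assumption 1, an OWV exists. Consequently, equations (5) have a solution, which can be chosen to satisfy (6) and to maximize $\beta$ globally on $\mathcal A$.*

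**Proof.** The function $\beta$ is continuous on the closed set $\mathcal A$, and (3) gives $0<\beta(a)\le1/(2m\|a\|^2)$. Thus, for any $c\in\mathcal A$, the set
$$
\mathcal K_c=\{a\in\mathcal A:\beta(a)\ge\beta(c)\}
$$
is nonempty, closed and bounded. So $\beta$ has a maximizer on $\mathcal K_c$, and this point maximizes $\beta$ on $\mathcal A$. It satisfies (5) and (6) by Theorem 1. $\square$

**Remark 2.** In view of Remark 1, Theorems 1 and 2 contain Theorems 2 and 3 of [1]. The proof of the main result is therefore complete, and it uses nothing from the subsections below.

### 3.3. Bound and computation of the solution

The original existence proof studies the map $\mathcal F(a)=\mathcal T(a)^{-1}b$. Although no longer needed for existence, this map is useful for computation. Its value is the familiar minimum variance weight [3, 4] for the scalar data $v^TX_i^j$, whose sample covariance matrix is $\gamma$.

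**Proposition 1.** *Let Assumption 1 hold, $a\ne0$ and $\gamma=\gamma(a)$. Then $\gamma\succ0$, and the linear system $\mathcal T(a)c=b$ has the unique solution*
$$
\mathcal F=\mathcal F(a)=\frac{\gamma^{-1}1_W}{1_W^T\gamma^{-1}1_W}. \tag{9}
$$
*Moreover, $\|\mathcal F\|\le\sqrt{M/(mW)}$, and*
$$
c^T\gamma c=\mathcal F^T\gamma\mathcal F+(c-\mathcal F)^T\gamma(c-\mathcal F),\qquad c\in\mathcal A. \tag{10}
$$

**Proof.** Since $v\neq0$, (4) gives $\gamma\succ0$. The system says that $\gamma c$ is a multiple of $1_W$ and that $1_W^Tc=1$, which is equivalent to $c=\mathcal F$. For $c\in\mathcal A$, the cross term $(c-\mathcal F)^T\gamma\mathcal F$ is a multiple of $(c-\mathcal F)^T1_W=0$, which proves (10). Finally, (3), (4) and (10) with $c=1_W/W$ give
$$
m\|v\|^2\|\mathcal F\|^2\le\mathcal F^T\gamma\mathcal F\le c^T\gamma c\le M\|v\|^2/W.\qquad\square
$$

**Remark 3.** The solutions of (5) are exactly the fixed points of $\mathcal F$, so they obey the same bound. If $\hat\Gamma$ is nonsingular and $\kappa=\lambda_{\max}(\hat\Gamma)/\lambda_{\min}(\hat\Gamma)$, we get
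$$
\|\mathcal F(a)\|\le\sqrt{\kappa/W}\le\frac{W+1}{2W}\,\kappa.
$$
The last expression is the bound obtained for the entries of $\mathcal F(a)$ in [1, Proposition 2].

The iteration of $\mathcal F$ was recommended in [1, Remark 4] on empirical grounds. By (10), it is an instance of the alternating scheme of [5], and the usual ascent argument applies.

**Corollary 1.** *Under Assumption 1, let $a^0\neq0$ and $a^{n+1}=\mathcal F(a^n)$. Then the sequence is bounded, $\beta(a^n)$ is nondecreasing for $n\ge1$, and every accumulation point solves (5).*

**Proof.** For $a\in\mathcal A$, apply Lemma 1 with $A=S(a)$ and $B=S(\mathcal F(a))$, and drop the last term. By (4) and (10),
$$
2\beta(\mathcal F)-2\beta(a)\ge a^T\gamma a-\mathcal F^T\gamma\mathcal F=(a-\mathcal F)^T\gamma(a-\mathcal F)=:\Delta(a)\ge0.
$$
Hence, for $n\ge1$, $\beta(a^n)$ is nondecreasing and $a^n$ stays in the compact set $\mathcal K_{a^1}$. So $\beta(a^n)$ converges and $\Delta(a^n)\to0$. Since $\Delta$ is continuous on $\mathcal A$, every accumulation point $a$ has $\Delta(a)=0$, that is, $a=\mathcal F(a)$. $\square$

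### 3.4. Symmetry of the optimal weight

No distributional assumption has been used so far. Now suppose, as in [1], that the training windows are independent and identically distributed windows of a weakly stationary process. The true covariance $R_{lj}=\mathrm{Cov}(X_i^l,X_i^j)$ then depends only on $l-j$. Replacing every $\hat R_{lj}$ by $R_{lj}$ gives the *population version* of Problem 1. The preceding proofs use only $\hat R_{lj}^T=\hat R_{jl}$ and $S(a)\succ0$, so they apply to this version as well.

**Theorem 3.** *Suppose that the population version satisfies Assumption 1.*

*1) Every solution of (5) for the population version, and in particular every OWV of that version, satisfies $a_j=a_{W-j+1}$ for $1\le j\le W$.*

*2) Almost surely, the sample version satisfies Assumption 1 for all large $N$, and every sequence $a^{(N)}$ of its solutions of (5) satisfies $a_j^{(N)}-a_{W-j+1}^{(N)}\to0$ as $N\to\infty$.*

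**Proof.** 1) Let $J$ reverse the order of the coordinates. Since $\gamma(a)$ is symmetric and $\gamma_{l,j}$ depends only on $l-j$, we have $\gamma J=J\gamma$. By (9), $J\mathcal F(a)=\mathcal F(a)$. A solution of (5) has $a=\mathcal F(a)$, and thus $Ja=a$.

2) By the strong law of large numbers, $\hat R_{lj}\to R_{lj}$ almost surely. On this event, $u^TS(a)u$ converges uniformly over unit vectors, so $m$ and $M$ tend to their positive population values. Hence Assumption 1 eventually holds, and $a^{(N)}$ is bounded by Proposition 1. Each accumulation point lies in $\mathcal A$ and, by continuity, solves (5) for the population version. It is symmetric by 1), so $a^{(N)}-Ja^{(N)}\to0$. $\square$

**Remark 4.** In [1, Theorem 4], symmetry is stated for sufficiently large $N$ and is proved by passing to the true covariances. Part 1) is that statement, and part 2) is what it means for sample covariances. Exact symmetry can fail at finite $N$. For $p=1$ and $W=2$, (9) shows that $a_1=a_2$ only if $\hat R_{11}=\hat R_{22}$.

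### 3.5. Further results in several special cases

Since an OWV exists, a unique solution of (5) is automatically the unique OWV, and no second-order test is needed. This recovers Theorems 5, 7 and 8 of [1], with large $N$ understood as in Remark 4.

**Corollary 2.** *Suppose that Assumption 1 holds for the version considered. In each of the following cases, the OWV $a^*$ is unique and does not depend on $\xi$.*

*1) For the population version with independent observations, $a^*=1_W/W$.*

*2) For the sample version with $p=1$, $a^*=\hat\Gamma^{-1}1_W/(1_W^T\hat\Gamma^{-1}1_W)$.*

*3) For the population version with $W=2$, $a^*=[1/2,1/2]^T$.*

**Proof.** An OWV exists by Theorem 2, and every OWV satisfies $a^*=\mathcal F(a^*)$. The matrix $\gamma$ is a positive multiple of the identity in case 1), and of $\hat\Gamma$ in case 2), so (9) gives both formulas. Case 3) follows from Theorem 3. $\square$

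## 4. Numerical examples

Two examples with $p=W=2$ show that Theorem 2 improves on the original existence theorem in both conclusion and hypothesis. Both can arise from data, since every positive semidefinite $4\times4$ matrix is a sample covariance matrix when $N\ge5$.

### 4.1. A solution that is not optimal

Let $\hat R_{11}=\mathrm{diag}(1,7)$, $\hat R_{22}=\mathrm{diag}(7,1)$, $\hat R_{12}=0$ and $\xi=[1,1]^T/\sqrt2$. Then $\hat\Gamma$ is nonsingular. At $a=[1/2,1/2]^T$ we have $S(a)=2I_2$ and $\gamma=I_2$, so $a$ solves (5). However,
$$
\beta(a)=\tfrac14<\tfrac27=\beta(e_1).
$$
In fact, $h_1=[1,7]^T/4$ and $h_2=[7,1]^T/4$, so $d^THd=5/2$ for $d=e_2-e_1$. By (7), this fixed point of $\mathcal F$ is a strict local minimizer of $\beta$ on $\mathcal A$.

### 4.2. A singular block covariance matrix

Let $z=[0,1,-1,0]^T/\sqrt2$ and $\hat\Gamma=I_4-zz^T$. This matrix is singular, so [1, Theorem 3] does not apply. Nevertheless,
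$$
u^TS(a)u=\|a\|^2\|u\|^2-\tfrac12(a_1u_2-a_2u_1)^2\ge\tfrac12\|a\|^2\|u\|^2.
$$
Thus Assumption 1 holds, and Theorem 2 provides an OWV for every fault direction.

## 5. Conclusion and future perspective

The main result on the OWMA-TCC has been reproved under the sole assumption that the weighted covariance matrix is nonsingular for every nonzero weight. One completion of the square gives both optimality conditions. The decay of the objective gives a global maximizer, and hence a solution of the nonlinear equations, without cofactor estimates or a fixed-point theorem. The closed form of the fixed-point map then yields a sharper bound, a monotone iteration and, for true stationary covariances, the symmetry of the OWV.

We have not proved that the OWV is unique outside the cases of Corollary 2, or that the whole iteration converges. Section 4.1 shows that the iteration can remain at a nonoptimal weight. Conditions under which it reaches an OWV are a natural subject for further work.
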